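# Identifying Mixed and Switching Markov Dynamics without Rank Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

A time series often follows one of $K$ unknown Markov kernels, selected by a hidden regime that is either fixed or switches over time. We determine what such data reveal about the regimes, and how many consecutive observations are needed. Existing nonparametric guarantees assume a rank or linear independence condition, or use a window that grows with the number of observed states. We assume only positive densities and an invertible switching matrix, which may depend on past observations. For kernels of lag $r$, we prove that $(r+1)(2K-1)$ observations determine the joint law of the whole series and the cross-ratio functions of the active kernels. The window is optimal for every $K$ and $r$. In particular, the trajectory length needed to identify a mixture of $K$ positive ergodic Markov chains is exactly $4K-2$. A uniformly positive switching model is fully identifiable if and only if its regimes have distinct cross-ratio functions. We also prove a stability bound that needs no separation and does not depend on the state space. It gives the minimax rate $N^{-1/(4K-2)}$ from $N$ windows.

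## 1 Introduction

Sequential data are rarely produced by a single mechanism. Users of different types follow different Markov chains, and an economy or a neural circuit moves between regimes with different dynamics (Hamilton, 1989; Gupta et al., 2016; Linderman et al., 2017). Consecutive observations are then dependent for two reasons: one influences the next, and both reflect a hidden regime. Learning the regimes requires separating these two effects.

The problem is well understood when the first effect is absent. A mixture of $K$ i.i.d. sources on any space is identified from $2K-1$ observations, and this number is optimal (Rabani et al., 2014; Vandermeulen and Scott, 2019). An ergodic hidden Markov model is identified when its transition matrix is invertible and its emission laws are distinct (Alexandrovich et al., 2016). Neither result needs linearly independent components.

When observations influence each other, the available results ask for more. Spectral arguments use three to six observations, but require rank conditions that fail once there are more regimes than observed states (Kasahara and Shimotsu, 2009; Hu and Shum, 2012; Gupta et al., 2016). Recent work on switching systems restricts the kernels to a linearly independent family (Balsells-Rodas et al., 2024, 2026a; Hulsman et al., 2026). Automata arguments avoid these assumptions, but on $n$ states they need a window of order $nK$, and they determine only the observed law (Paz, 1971). To our knowledge, three questions have remained open. What is identifiable without a rank condition? How long must the window be? How accurately can the identifiable part be estimated?

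We answer these questions for models with positive densities and invertible switching. Our contributions are the following.

- We find the optimal window, $(r+1)(2K-1)$, for both mixtures and switching models. It does not depend on the state space, a mixing time or a separation parameter.
- We show that regimes are always identified up to equality of their cross-ratio functions. For uniformly positive models, distinct cross-ratios are necessary and sufficient for identifying all parameters.
- We prove a dimension-free stability bound with the optimal exponent $1/(2K-1)$, and derive the minimax estimation rate.

## 2 Problem Setup

Observations take values in a standard Borel probability space $(\mathcal X,\mu)$. Densities, integrals and null sets refer to $\mu$ and its powers. Lebesgue or counting measure can be replaced by an equivalent probability measure.

Fix a lag $r\ge1$. A *context* is an element $u\in\mathcal X^r$. A *word* is an element $w=(x,m,y)\in\mathcal X^{r+1}$, with *middle* $m\in\mathcal X^{r-1}$. Its two contexts are $w^-=(x,m)$ and $w^+=(m,y)$. For $r=1$ the middle is empty.

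A model with $K$ regimes is a triple $\theta=(\nu,Q,p)$ of measurable functions. The row vector $\nu(u)$ is the joint density of $(X_{1:r},Z_r)$. Each $Q(u)$ is a $K\times K$ stochastic matrix, and each $p_k(u,\cdot)$ is a probability density. For $t>r$, the data are generated by

$$
\underbrace{Z_t\sim Q(X_{t-r:t-1})_{Z_{t-1},\,\cdot}}_{\text{hidden switching}},\qquad
\underbrace{X_t\sim p_{Z_t}(X_{t-r:t-1},\cdot)}_{\text{observed transition}}. \tag{1}
$$

The case $Q\equiv I$ is a *mixture of Markov chains*. A constant $Q$ gives classical Markov switching, and a general $Q(u)$ gives recurrent switching.

Put $D(w)=\operatorname{diag}(p_k(w))$, $M(w)=Q(w^-)D(w)$ and $w_t=x_{t-r:t}$. The density of $X_{1:L}$ is

$$
f_L(x_{1:L})=\nu(x_{1:r})\,M(w_{r+1})\cdots M(w_L)\,\mathbf 1. \tag{2}
$$

**Definition 1 (Signature).** The signature of regime $k$ at the middle $m$ is the cross-ratio function

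$$
\kappa_k^m(x,y,x',y')=\frac{p_k(x,m,y)\,p_k(x',m,y')}{p_k(x,m,y')\,p_k(x',m,y)},
$$

taken up to null sets of $\mathcal X^4$. The signature process is $S_t=\kappa_{Z_t}^{X_{t-r+1:t-1}}$ for $t\ge r$.

Two regimes have the same signature at $m$ exactly when their likelihood ratio is a function of $x$ times a function of $y$.

**Definition 2 (Block-wise Equivalence).** Two models are block-wise equivalent if they give the same joint law to $(X_t)_{t\ge1}$ and $(S_t)_{t\ge r}$. The blocks are the sets of regimes that share a signature.

**Definition 3 (Component-wise Equivalence).** Two models are component-wise equivalent if their parameters $(\nu,Q,p)$ agree almost everywhere after a relabeling $Z_t\mapsto\pi_{X_{t-r+1:t-1}}(Z_t)$, where each $\pi_m$ is a permutation.

For $r=1$ this is ordinary label swapping. For $r\ge2$, every such relabeling preserves the form (1), so this ambiguity cannot be removed without further restrictions.

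## 3 Theoretical Framework for Mixed and Switching Dynamics

We first identify the signature process from a short window (Theorem 1). We then decide when all parameters are identified (Theorem 2). Theorem 3 makes identification quantitative, and Theorem 4 shows that the window and the exponent are optimal. Primes denote the quantities of a second model $\theta'$.

### 3.1 Block-wise Identification of Regimes

**Theorem 1 (Block-wise Identification from a Short Window).** *Let $\theta$ and $\theta'$ have $K$ and $K'$ regimes. Suppose that both satisfy:*

- *A1 (Positivity): $\nu_k(u)>0$ and $p_k(w)>0$ for all $k,u,w$.*
- *A2 (Invertible Switching): $Q(u)$ is invertible for every $u$.*

*Let $T=(r+1)(K+K'-1)$. If $f_T=f'_T$ almost everywhere, then $\theta$ and $\theta'$ are block-wise equivalent.*

**Implication and Proof Sketch.** The first $T$ observations determine the forecast distribution at every horizon. They also determine the posterior probability of every block of regimes. No stationarity is needed.

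The proof is in Appendix C.1. We pool the two models and attach to each context the span of the likelihood vectors of its futures. Transitions are invertible, and every context can follow every other in $r$ steps. A gain in dimension therefore spreads to all contexts within $r$ steps, so the spans stabilize quickly. The stable spans are preserved by moving forward or backward along a transition. In a loop of four such moves the switching matrices cancel, leaving the diagonal matrix of cross-ratios. This lets us insert any function of the signature into (2) without breaking the equality of the models.

**Connection with Previous Results.** The four-factor cancellation comes from Hu and Shum (2012). Li et al. (2025, Theorem 2) use it for block-wise identification without the normalization assumption of that paper. Both assume that the operator from the hidden state to the next observation is injective. Here that operator may have any rank. Pooling two models and growing a span is the classical equivalence argument for automata (Paz, 1971). The spreading step is what removes its dependence on the number of states.

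**Discussion on Assumptions.** A1 covers Gaussian and softmax transitions with arbitrary nonlinear means or logits. A2 holds for every mixture, and whenever each regime persists with probability above $1/2$. Neither assumption compares the kernels with one another. Section 5 shows that neither can simply be dropped.

### 3.2 Component-wise Identification of Regimes

**Theorem 2 (Characterization of Component-wise Identifiability).** *Let $\theta$ have $K$ regimes and satisfy A1 and A2. Consider the condition:*

- *A3 (Distinct Signatures): for almost every $m$, the signatures $\kappa_1^m,\dots,\kappa_K^m$ are pairwise distinct.*

*(a) Suppose A3 holds. Let $\theta'$ satisfy A1 and A2, have at most $K$ regimes, and match $\theta$ on the first $(r+1)(2K-1)$ observations. Then the models are component-wise equivalent. If $Q$ and $Q'$ are constant, the relabeling is a single permutation.*

*(b) Suppose A3 fails, and the entries of $\nu,Q,p$ are bounded above and away from zero. Then there is a $K$-regime model satisfying A1 and A2 that gives the same law to the entire series but is not component-wise equivalent to $\theta$.*

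Among mixtures, distinct kernels are already enough.

**Corollary 1 (Mixtures of Markov Chains).** *Consider two mixtures satisfying A1, each with at most $K$ pairwise distinct kernels. Suppose every kernel has an invariant probability on contexts. If the mixtures agree on the first $(r+1)(2K-1)$ observations, then they have the same kernels, weights and initial laws, up to one permutation.*

**Implication and Proof Sketch.** Proofs are in Appendix C.2. Under A3 every block is a single regime, so part (a) follows from Theorem 1. For part (b), we blend two kernels with the same signature and compensate in the switching matrix. Corollary 1 combines Theorem 1 with the ergodic theorem.

**Discussion on Assumptions.** A3 can hold for any number of regimes on a binary alphabet, where the rank conditions allow at most two. For linear Gaussian kernels $\mathcal N(A_kx,\Sigma_k)$, it says that the matrices $\Sigma_k^{-1}A_k$ are distinct.

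### 3.3 Stability without Separation

For $L\ge r$, define

$$
d_L(\theta,\theta')=\sup_F\big|\mathbb E_\theta F(X_{1:L},S_{r:L})-\mathbb E_{\theta'}F(X_{1:L},S_{r:L})\big|.
$$

The supremum is over measurable $F$ with $|F|\le1$ and $|F(x,s)-F(x,s')|\le\max_t\|s_t-s'_t\|_{L^2}$. This distance controls the observed laws in total variation and the signature paths in the bounded Lipschitz metric.

**Theorem 3 (Dimension-free Stability).** *Let $\theta,\theta'$ and $T$ be as in Theorem 1, without assuming $f_T=f_T'$. Suppose that both models also satisfy:*

- *A4 (Boundedness): $p_k(w)$ and $\nu(u)\mathbf 1$ lie in $[1/B,B]$, and the entries of $Q(u)^{-1}$ are at most $B$ in absolute value.*

*There is a constant $C$, depending only on $K+K'$, $r$ and $B$, such that for all $L\ge r$,*

$$
d_L(\theta,\theta')\le C\,L\,\|f_T-f'_T\|_{L^2}^{1/(K+K'-1)}. \tag{3}
$$

*If both models are mixtures, (3) also holds with $S_t$ replaced by the kernel $p_{Z_t}\in L^2(\mu^{r+1})$.*

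**Implication and Proof Sketch.** Regimes may be arbitrarily close or arbitrarily rare, and the error grows only linearly with the horizon. For mixtures, (3) bounds the Wasserstein distance between the mixing measures. The proof, in Appendix C.3, replaces the spans by Gram matrices. A gap in their eigenvalues gives subspaces that are invariant on average, and we carry this average error through the loop argument.

### 3.4 Optimality

**Theorem 4 (Optimal Window and Exponent).** *Fix $K,r\ge1$, $q\in[0,1/2]$ and $\delta\in(0,1]$. On an alphabet of size $2^{r+1}$ there are two stationary $K$-regime models, satisfying A1–A4 with $B=2$, such that:*

1. *$f_\ell=f'_\ell$ for $r\le\ell<(r+1)(2K-1)$;*
2. *$\|f_\ell-f'_\ell\|_\infty\le2^\ell\delta^{2K-1}$ for every $\ell\ge r$;*
3. *$d_r(\theta,\theta')\ge c\delta$, where $c>0$ depends only on $K$ and $r$.*

*Their switching matrices are constant. They equal $I$ when $q=0$, and have positive entries when $q>0$. Item 3 also holds with kernels in place of signatures.*

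**Proof Sketch and Connection with Existing Results.** We use the standard moment-matching pair for finite mixtures (Rabani et al., 2014; Wu and Yang, 2020). The additional ingredient is a set of informative words that cannot overlap, although every middle occurs in one of them. Each informative word then uses up $r+1$ observations. See Appendix C.4.

## 4 Model-Agnostic Estimation

Theorem 3 reduces learning the regimes to estimating the density of one short window. Any model class and any fitting method can be used. Let $\mathcal M$ be the class of models with at most $K$ regimes that satisfy A1, A2 and A4. Suppose we see $N$ independent windows of length $T=(r+1)(2K-1)$ from some $\theta\in\mathcal M$.

**Corollary 2 (Estimation Rates).** *The following hold with $C=C(K,r,B)$.*

*(a) If $\theta$ lies in a finite class $\mathcal M_0\subset\mathcal M$, maximum likelihood over $\mathcal M_0$ gives, with probability at least $1-\alpha$,*

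$$
d_L(\hat\theta,\theta)\le CL\left(\frac{\log(|\mathcal M_0|/\alpha)}{N}\right)^{1/(4K-2)}.
$$

*(b) If $\mu$ is uniform on $n$ states, a least-squares fit over $\mathcal M$ to the empirical window density gives*

$$
\mathbb E\,d_L(\hat\theta,\theta)\le CL\,n^{(r+1)/2}N^{-1/(4K-2)}.
$$

*(c) Take the alphabet of Theorem 4, $B\ge2$, and windows of any fixed length $\ell$. Every estimator has worst-case expected $d_r$-error at least $c(K,r,\ell)\,N^{-1/(4K-2)}$.*

*The same statements hold for the subclass of mixtures, with kernels in place of signatures.*

The proof is in Appendix C.5. The exponent is the one known for ordinary finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020). Feedback and switching lengthen the required window but do not slow this rate.

## 5 Synthetic Examples

The following exact examples have $r=1$.

**Example 1 (Distinct kernels do not suffice, even for constant $Q$).** Let $X_t,Z_t\in\{\pm1\}$ be stationary with

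$$
\mathbb E[Z_t\mid\text{past}]=bZ_{t-1},\qquad \mathbb E[X_t\mid\text{past},Z_t]=aX_{t-1}+cZ_t.
$$

The parameters $(a,b,c)=(\frac12,\frac13,\frac1{10})$ and $(\frac13,\frac12,\frac8{15})$ give the same law to the entire observed series (Appendix C.6). Both models satisfy A1 and A2. In each, the two regimes have linearly independent transition laws at every state. Still, the persistence $b$ is not identified. So the distinctness criterion for hidden Markov models does not extend to Markov switching.

**Example 2 (Positivity).** On $\mathbb Z_n$ with $n\ge3$, let state $0$ move to $1$ with probability $\tau$ and to $2$ otherwise. Let every other state $i$ move to $i+1$, and start uniformly. A window shorter than $(2K-2)(n-1)+2$ contains at most $2K-2$ departures from $0$. Its law is thus a polynomial in $\tau$ of degree at most $2K-2$, and cannot distinguish the two mixing laws of Appendix C.4. Without A1, the window must grow with $n$.

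**Example 3 (Invertibility).** Take $K\ge2$ and $q=1$ in Appendix C.4, so that the switching matrices have rank one. Both models produce the same Markov chain, although they share no signature.

## 6 Conclusion

With positive densities and invertible switching, rank conditions are unnecessary. A window of $(r+1)(2K-1)$ observations identifies the regimes up to their cross-ratios, and identifies a mixture of ergodic chains completely. Both this window and the rate $N^{-1/(4K-2)}$ are optimal in the worst case.

**Limitation:** The guarantees are statistical, and we do not give an efficient fitting algorithm. The number of regimes is finite. The necessity of A3 is proved within the recurrent class. When competitors must have constant switching, Example 1 shows that some condition is needed, but we do not characterize the identifiable models that violate A3.

---

# Supplement

## A Related Works

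### A.1 Mixtures of Markov Chains

Gupta et al. (2016) recover a nondegenerate mixture from trails of length three when there are at least $2K$ states. Spaeh and Tsourakakis (2023) extend that method. Kausik et al. (2023) use trajectory lengths that depend on mixing and separation. Zhu et al. (2026) obtain a finite identification horizon from linear representations whose dimension grows with the state space. Corollary 1 depends on none of these quantities, but it requires positive kernels.

### A.2 Hidden Markov and Switching Models

Ito et al. (1992) describe the equivalence of hidden Markov sources through changes of basis. Theorem 2(b) and Example 1 use this device. Allman et al. (2009) prove generic identifiability by tensor methods. Balsells-Rodas et al. (2024, 2026a, 2026b) and Hulsman et al. (2026) identify switching models within restricted kernel families, and can allow singular switching. Our results allow arbitrary positive kernels and instead require A2.

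## B Notations

Unless a single model is specified, $Q,D,M$ denote the block-diagonal matrices that pool $\theta$ and $\theta'$.

| Symbol | Meaning |
|---|---|
| $J=K+K'$ | number of pooled regimes |
| $\xi(u)=(\nu(u),-\nu'(u))$ | signed initial row vector |
| $u_t,\ m_t,\ w_t$ | $x_{t-r+1:t},\ x_{t-r+1:t-1},\ x_{t-r:t}$ |
| $M(u;y)$, for $y\in\mathcal X^\ell$ | ordered product of $M$ over the $\ell$ words of the string $uy$ |
| $\beta_\ell(u,y)=M(u;y)\mathbf 1$ | likelihood vector of the future $y$, with $\beta_0=\mathbf 1$ |
| $\ell_d=(r+1)(d-1)$ | length sufficient to reach dimension $d$ |
| $\Lambda^m(\omega)$, for $\omega\in\mathcal X^4$ | $\operatorname{diag}(\kappa_j^m(\omega))_{j\le J}$ |

Unmarked norms are Euclidean for vectors and Frobenius for matrices.

## C Proof

By (2), and since $\int M(u,y)\mathbf 1\,dy=\mathbf 1$,

$$
f_{r+\ell}-f'_{r+\ell}=\xi\beta_\ell,\qquad \int\beta_{\ell+1}\,dy_{\ell+1}=\beta_\ell,\qquad T-r=\ell_{J-1}+1. \tag{C1}
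$$

Because $M(x,m,y)=Q(x,m)D(x,m,y)$, the switching matrices cancel in

$$
\Lambda^m(x,y,x',y')=M(x',m,y)^{-1}M(x',m,y')\,M(x,m,y')^{-1}M(x,m,y). \tag{C2}
$$

Definition 1 also gives, for every $y$,

$$
\Lambda^m(x,y_1,x',y_2)=\Lambda^m(x,y,x',y_1)^{-1}\Lambda^m(x,y,x',y_2). \tag{C3}
$$

### C.1 Proof of Theorem 1

**Step 1: The spans stabilize.** Let $V_\ell(u)$ be the smallest subspace of $\mathbb R^J$ that contains $\beta_\ell(u,y)$ for almost every $y$. It is the range of $\int\beta_\ell\beta_\ell^\top/\|\beta_\ell\|^2\,dy$, so it is measurable in $u$. By (C1), $\mathbf 1\in V_\ell(u)\subset V_{\ell+1}(u)$. Also, $\xi(u)$ annihilates $V_{\ell_{J-1}+1}(u)$ for almost every $u$.

Apply Fubini's theorem to a basis of $V_{\ell+i}(u)^\perp$. For every $u$ and almost every $y\in\mathcal X^i$, this gives

$$
M(u;y)\,V_\ell(v)\subset V_{\ell+i}(u),\quad\text{where } v \text{ is the last context of } uy. \tag{C4}
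$$

Let $d$ be the largest index in $\{1,\dots,J-1\}$ such that $\dim V_{\ell_d}(u)\ge d$ for every $u$. The index $1$ qualifies. We claim that $\dim V_{\ell_d+1}\le d$ almost everywhere.

If $d=J-1$, this holds because $\xi(u)\ne0$. If $d<J-1$, suppose that $\dim V_{\ell_d+1}(v)\ge d+1$ on a set of positive measure. Take $i=r$ in (C4), so that $v=y$. Since $M(u;v)$ is invertible and $\ell_d+1+r=\ell_{d+1}$, we get $\dim V_{\ell_{d+1}}(u)\ge d+1$ for every $u$. This contradicts the choice of $d$.

Thus $V:=V_{\ell_d}$ has dimension $d$ and equals $V_{\ell_d+1}$ almost everywhere. Using (C4) with $i=1$ and comparing dimensions, we have almost everywhere

$$
\mathbf 1\in V(u),\qquad \xi(u)V(u)=0,\qquad M(w)V(w^+)=V(w^-). \tag{C5}
$$

**Step 2: The spans respect signatures.** Read from right to left, the factors in (C2) carry $V(m,y)$ to $V(x,m)$, $V(m,y')$, $V(x',m)$ and back to $V(m,y)$. By (C3), $\Lambda^m(\omega)$ therefore preserves $V(m,y)$ for almost every $(m,y,\omega)$.

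Since $\Lambda^m(\omega)$ is symmetric, it commutes with the orthogonal projection $P(m,y)$ onto $V(m,y)$. That is,

$$
P_{jk}(m,y)\big(\kappa_j^m(\omega)-\kappa_k^m(\omega)\big)=0.
$$

So for almost every $(m,y)$, the entry $P_{jk}(m,y)$ vanishes unless $j$ and $k$ have the same signature at $m$. Call a diagonal matrix *$m$-admissible* if it is constant on each block of pooled regimes with the same signature at $m$. Every such matrix commutes with $P(m,y)$, and hence preserves $V(m,y)$.

**Step 3: Conclusion.** For almost every $x_{1:L}$ and all $m_t$-admissible matrices $G_t$, Step 2 and (C5) give

$$
\xi(u_r)\,G_r\,M(w_{r+1})G_{r+1}\cdots M(w_L)G_L\,\mathbf 1=0. \tag{C6}
$$

Take $G_t=\operatorname{diag}(g_t(\kappa_j^{m_t}))$ for bounded measurable functions $g_t$. Then (C6) says that $f_L(x)\,\mathbb E[\prod_tg_t(S_t)\mid X_{1:L}=x]$ is the same in both models. These quantities determine the joint law. ∎

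### C.2 Proof of Theorem 2 and Corollary 1

**Part (a).** Since $K'\le K$, identity (C6) holds. Use it with $L=r$, taking $G_r$ to be the indicator of a block. By A1, every block that contains a regime of $\theta$ must also contain a regime of $\theta'$. By A3 there are $K$ such blocks. Hence $K'=K$, and equality of signatures defines a permutation $\pi_m$ for almost every $m$. After relabeling, $\nu=\nu'$.

Now use $L=r+1$ with two indicators. This gives

$$
\nu_j(u)Q_{jk}(u)p_k(u,y)=\nu_j(u)Q'_{jk}(u)p'_k(u,y).
$$

Integrating over $y$ gives $Q=Q'$. Every column of an invertible matrix has a nonzero entry, so $p=p'$.

Suppose the original $Q$ and $Q'$ are constant, and let $\Pi_m$ be the matrix of $\pi_m$. We have shown that $Q'=\Pi_{m_{t-1}}^\top Q\,\Pi_{m_t}$, that is, $\Pi_{m_t}=Q^{-1}\Pi_{m_{t-1}}Q'$. Iterating $r-1$ times gives $\Pi_{m'}=Q^{-(r-1)}\Pi_m(Q')^{r-1}$ for almost every pair $(m,m')$. So $\Pi_{m'}$ is almost everywhere constant.

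**Part (b).** Here the matrices belong to single models. We may assume that $\kappa_1^m=\kappa_2^m$ for $m$ in a set $E$ of positive measure. Put $\rho=p_2/p_1$ and define the bounded functions

$$
b(m,y)=\mathbf 1_E(m)\int\rho(x',m,y)\,dx',\qquad a(x,m)=\int b(m,y')\,p_1(x,m,y')\,dy'.
$$

For $m\in E$ we have $\rho(x,m,y)\rho(x',m,y')=\rho(x,m,y')\rho(x',m,y)$. Multiply by $p_1(x,m,y')$ and integrate over $x'$ and $y'$. This gives

$$
a(w^-)\,p_2(w)=b(w^+)\,p_1(w)
$$

almost everywhere. Off $E$, both sides are zero.

Let $G(u)$ be the identity matrix with its first row replaced by $(1,\varepsilon b(u),0,\dots,0)/(1+\varepsilon b(u))$. Define $H(u)$ in the same way with $a$ in place of $b$. Set

$$
\nu'=\nu G^{-1},\qquad Q'=GQH^{-1},\qquad p'_1(w)=p_1(w)\frac{1+\varepsilon b(w^+)}{1+\varepsilon a(w^-)},\qquad p'_k=p_k\quad(k\ge2).
$$

The definition of $a$ makes $p_1'$ a transition density. The matrices $G$ and $H$ are stochastic and invertible, and tend uniformly to $I$ as $\varepsilon\to0$. So for small $\varepsilon>0$ this is a model satisfying A1 and A2.

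The relation $ap_2=bp_1$ gives $D'(w)G(w^+)=H(w^-)D(w)$. Hence

$$
M'(w)=G(w^-)M(w)G(w^+)^{-1}.
$$

The factors $G$ cancel in (2), so $f'_L=f_L$ for every $L$.

Finally, $\nu'_1=\nu_1(1+\varepsilon b)$. Wherever $b(u)>0$, this equals one of the values $\nu_k(u)$ for at most $K$ choices of $\varepsilon$. By Fubini's theorem, for almost every small $\varepsilon$ the models are not component-wise equivalent. ∎

**Corollary 1.** By Theorem 1, the two mixtures give the same law to the infinite series. For each kernel $p$, the chain of contexts has a positive $r$-step density. Its invariant probability is therefore unique, ergodic and equivalent to $\mu^r$.

Started from any density, the empirical frequency of each measurable set of words converges almost surely to its stationary probability. The stationary word law determines $p$. So the finitely many distinct kernels of the two mixtures are carried by disjoint events $\Omega_p$, defined by these limits.

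Under $\theta$, the measure $\Pr(X_{1:r}\in du,\ \Omega_p)$ equals $\nu_k(u)\,du$ if $p=p_k$, and is zero if $p$ is not a kernel of $\theta$. The same holds for $\theta'$, which proves the claim. ∎

### C.3 Proof of Theorem 3

Positive constants $c,C$ depend only on $J,r,B$. By A4, the matrices $M(w)$ and $M(w)^{-1}$ are bounded, and $c\le\|\xi(u)\|\le C$.

Let $\eta=\|f_T-f_T'\|_{L^2}$. Since $d_L\le2$, we may assume $\eta\le1$. It suffices to prove $d_L\le CL\delta$ for every $\delta\in(0,1]$ with $\eta\le\delta^{J-1}$.

**Lemma 1 (Approximately Invariant Subspaces).** *There are measurable orthogonal projections $P(u)$ of a common rank such that, with $R=I-P$,*

$$
\int\|R(u)\mathbf 1\|^2du+\int\|\xi(u)P(u)\|^2du+\int\|R(w^-)M(w)P(w^+)\|^2dw\le C\delta^2.
$$

*Proof.* Let $\Gamma_\ell(u)=\int\beta_\ell\beta_\ell^\top dy$. Jensen's inequality and (C1) give $\mathbf 1\mathbf 1^\top\preceq\Gamma_\ell\preceq\Gamma_{\ell+1}$. With $v$ as in (C4),

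$$
\Gamma_{\ell+i}(u)=\int_{\mathcal X^i}M(u;y)\,\Gamma_\ell(v)\,M(u;y)^\top dy. \tag{C7}
$$

Write $\lambda_1\ge\dots\ge\lambda_J$ for eigenvalues, and put $\operatorname{tail}_d=\sum_{i\ge d}\lambda_i$. This function is concave, being a minimum of linear functions. For $\Gamma\succeq0$ it satisfies $\operatorname{tail}_d(A\Gamma A^\top)\ge\sigma_{\min}(A)^2\operatorname{tail}_d(\Gamma)$.

Put $\rho_1=1$ and $\rho_{d+1}=\int\operatorname{tail}_{d+1}(\Gamma_{\ell_d+1}(u))\,du$ for $1\le d<J$. Applying (C7) with $i=r$ gives

$$
\lambda_d(\Gamma_{\ell_d}(u))\ge c\rho_d\quad\text{for every }u.
$$

For $d=1$ this is immediate from $\Gamma_0=\mathbf 1\mathbf 1^\top$. Moreover, $\eta^2=\int\xi\Gamma_{\ell_{J-1}+1}\xi^\top du\ge c\rho_J$.

Let $d\le J-1$ be the largest index with $\rho_d\ge\delta^{2(d-1)}$. Then $\rho_{d+1}\le C\delta^{2d}$. This follows from maximality if $d<J-1$, and from $\rho_J\le C\eta^2$ otherwise.

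Write $\Gamma^0=\Gamma_{\ell_d}$ and $\Gamma=\Gamma_{\ell_d+1}$. Let $P^0$ and $P$ project onto their top $d$ eigenvectors, with ties broken measurably. Then

$$
\Gamma^0\succeq c\delta^{2(d-1)}P^0,\qquad \Gamma\succeq c\delta^{2(d-1)}P,\qquad \int\operatorname{tr}(R\Gamma)\,du\le C\delta^{2d}.
$$

The first term of the lemma is bounded using $\mathbf 1\mathbf 1^\top\preceq\Gamma$. The second is at most $C\eta^2\delta^{-2(d-1)}\le C\delta^2$.

For the third, (C7) with $i=1$ gives $\int\|R(w^-)M(w)P^0(w^+)\|^2dw\le C\delta^2$. The inequality $\Gamma^0\preceq\Gamma$ gives $\int\|RP^0\|^2du\le C\delta^2$. Projections of equal rank satisfy $\|P-P^0\|^2=2\|RP^0\|^2$, so we may replace $P^0$ by $P$. ∎

Let $\Delta_{jk}(m)=\|\kappa_j^m-\kappa_k^m\|_{L^2}$. For the statement about mixtures, let $\Delta_{jk}(m)=\|p_j-p_k\|_{L^2}$ instead.

**Lemma 2 (Approximate Block Structure).** *In both cases, $\int\sum_{j,k}P_{jk}(m,y)^2\Delta_{jk}(m)^2\,dm\,dy\le C\delta^2$.*

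*Proof.* For invertible $A$, let $[A]P$ be the orthogonal projection onto the range of $AP$. Then $[AA']P=[A]([A']P)$ and $[A]P=APA^{-1}([A]P)$. For $\tilde P$ of the same rank as $P$,

$$
(I-[A]\tilde P)([A]P)=(I-[A]\tilde P)\,A\,(I-\tilde P)P\,A^{-1}([A]P).
$$

So $P\mapsto[A]P$ is Lipschitz with constant $\|A\|\|A^{-1}\|$.

Put $e(w)=\|R(w^-)M(w)P(w^+)\|$. The formula for $[A]P$ gives $\|[M(w)]P(w^+)-P(w^-)\|\le Ce(w)$. The Lipschitz bound then gives $\|[M(w)^{-1}]P(w^-)-P(w^+)\|\le Ce(w)$.

Let $\Lambda$ be a product of a bounded number of factors $M(w^{(i)})^{\pm1}$ that leads from a context $v$ back to $v$. The triangle inequality gives $\|[\Lambda]P(v)-P(v)\|\le C\sum_ie(w^{(i)})$. Also $R\Lambda P=R([\Lambda]P-P)\Lambda P$. If $\Lambda$ is diagonal, it follows that

$$
\sum_{j,k}P_{jk}(v)^2(\Lambda_j-\Lambda_k)^2=\|\Lambda P-P\Lambda\|^2=2\|R\Lambda P\|^2\le C\sum_ie(w^{(i)})^2. \tag{C8}
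$$

*Signatures.* By (C2) and (C3), $\Lambda^m(\omega)$ is such a product, with eight factors, based at $(m,y)$. Integrate (C8) over $(m,y,\omega)$ and use Lemma 1.

*Mixtures.* Now every $M(w)$ is diagonal. For a word $w$ and a context $v$, use

$$
\Lambda(w,v)=M(w^-;v)^{-1}M(w)M(w^+;v).
$$

Fix $j,k,v$ and put $\zeta=\|\Lambda_j(\cdot,v)-\Lambda_k(\cdot,v)\|_{L^2}$. By (C8) and Lemma 1, it suffices to show that $\|p_j-p_k\|_{L^2}\le C\zeta$.

The function $h(u)=M(u;v)_{jj}/M(u;v)_{kk}$ lies in $[B^{-2r},B^{2r}]$. Since $\Lambda_j/\Lambda_k=p_j(w)h(w^+)/(p_k(w)h(w^-))$,

$$
\|p_j(w)h(w^+)-p_k(w)h(w^-)\|_{L^2}\le C\zeta. \tag{C9}
$$

Let $\mathcal T_j$ be the Markov operator of $p_j$ on contexts. Its $L^2$ norm is at most $B$. Integrating (C9) over the last letter gives $\|\mathcal T_jh-h\|_{L^2}\le C\zeta$. So $g=\mathcal T_j^rh$ satisfies $\|g-h\|_{L^2}\le C\zeta$.

The operator $\mathcal T_j^r$ has a density in $[B^{-r},B^r]$. The upper bound gives $\sup|\mathcal T_j^rg-g|\le C\zeta$. The lower bound gives $\operatorname{osc}(\mathcal T_j^rg)\le(1-B^{-r})\operatorname{osc}(g)$. Hence $\operatorname{osc}(g)\le C\zeta$, and $h$ is within $C\zeta$ in $L^2$ of a constant that is at least $B^{-2r}$. Substituting this constant in (C9) finishes the proof. ∎

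For $s>0$, join $j$ and $k$ when $\Delta_{jk}(m)\le s$. Label each connected component by its least element. Let $\Pi_a(m)$ be the coordinate projection onto the regimes with label $a$, and set it to zero for unused labels.

Let $\mathcal E(s)$ be the $L^1$ distance between the two models' joint laws of $X_{1:L}$ and the labels of $Z_{r:L}$. Put

$$
\epsilon(s)=\delta+\int\sum_{j,k:\ \Delta_{jk}(m)>s}|P_{jk}(m,y)|\,dm\,dy.
$$

**Lemma 3 (Linear Error Growth).** $\mathcal E(s)\le CL\,\epsilon(s)$.

*Proof.* Write $\epsilon=\epsilon(s)$. The commutator of $\Pi_a$ and $P$ involves only entries with $\Delta_{jk}>s$. Define

$$
\tilde e(w)=\sum_a\|R(w^-)M(w)\Pi_a(m)P(w^+)\|.
$$

Lemma 1 then gives $\int\tilde e\le C\epsilon$ and $\int\sum_a\|\xi\Pi_aP\|\le C\epsilon$.

Fix $x_{1:L}$ and labels $a_{r:L}$. Abbreviate $M_t=M(w_t)$, $P_t=P(u_t)$, $R_t=I-P_t$ and $\Pi_t=\Pi_{a_t}(m_t)$. Define

$$
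\alpha_r=\xi\Pi_r,\quad \alpha_t=\alpha_{t-1}M_t\Pi_t,\qquad \gamma_L=P_L\mathbf 1,\quad \gamma_{t-1}=P_{t-1}M_t\Pi_t\gamma_t.
$$

Then $\mathcal E(s)=\sum_{a_{r:L}}\int|\alpha_L\mathbf 1|\,dx$. Telescoping $\alpha_t\gamma_t$ gives

$$
\alpha_L\mathbf 1=\alpha_LR_L\mathbf 1+\sum_{t=r+1}^L\alpha_{t-1}R_{t-1}M_t\Pi_tP_t\gamma_t+\xi\Pi_rP_r\gamma_r. \tag{C10}
$$

Sum $\|\alpha_t\|_1$ over past labels and integrate over the letters before $u_t$. The result is the sum of the two models' densities of $u_t$, which is at most $2B^{r+1}$.

Let $Y_t(u_t)$ be the entrywise absolute value of $\gamma_t$, summed over future labels and integrated over future letters. Put $A=\max_t\sup_u\|Y_t(u)\|_\infty$, which is finite. Then (C10) gives

$$
\mathcal E(s)\le CL\epsilon(1+A).
$$

It remains to bound $A$. Let $(\mathcal TY)(u)=\int M(u,y)Y((u,y)^+)\,dy$ be the Markov operator on pairs of a context and a regime. Put $\bar e(u)=\int\tilde e(u,y)\,dy$. Since $\gamma_{t-1}=M_t\Pi_t\gamma_t-R_{t-1}M_t\Pi_tP_t\gamma_t$ and $\sum_a\Pi_a=I$, we have entrywise

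$$
Y_{t-1}\le\mathcal TY_t+CA\,\bar e\,\mathbf 1,\qquad Y_L\le C\mathbf 1.
$$

A chain started from a $\mu^r$-distributed context and any fixed regime has context density at most $B^r$ at all times. Unrolling the recursion and integrating therefore gives

$$
\int\|Y_t\|_\infty\,du\le C(1+L\epsilon A).
$$

After $r$ steps the context consists entirely of new letters, and the intervening matrices are bounded. Thus $\sup_u\|Y_t(u)\|_\infty\le C\int\|Y_{t+r}\|_\infty\,du$ if $t+r\le L$. Otherwise this supremum is at most $C$.

Hence $A\le C_1(1+L\epsilon A)$ for a constant $C_1$. If $L\epsilon\le1/(2C_1)$, then $A\le2C_1$ and the lemma follows. If not, it follows from $\mathcal E(s)\le2$. ∎

**Completion of the proof.** We use the standard dyadic decomposition of a Lipschitz function. Let $s_i=2^{-i}B^4$. At scale $s_0$ there is a single label.

Let $F_i$ be the test function $F$, evaluated after replacing each regime by its label at scale $s_i$. Then $F_0$ depends only on $x$, and $F_i\to F$ uniformly. The difference $F_{i+1}-F_i$ depends only on $x$ and the labels at scale $s_{i+1}$, and is at most $Js_i$ in absolute value. Therefore

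$$
d_L\le\mathcal E(s_0)+J\sum_{i\ge0}s_i\,\mathcal E(s_{i+1})\le CL\Big(\delta+\int\sum_{j,k}|P_{jk}|\,\Delta_{jk}\Big)\le CL\delta.
$$

The second inequality uses Lemma 3 and $\sum_is_i\mathbf 1\{s_{i+1}<\Delta\}\le4\Delta$. The third uses Lemma 2 and Cauchy–Schwarz. ∎

### C.4 Proof of Theorem 4

**Step 1: Words that cannot overlap.** Let $\mathcal X=\{\pm1\}\times\{0,1\}^r$, with $\mu$ uniform. A letter $x$ has a sign $\sigma(x)$ and bits $x[0],\dots,x[r-1]$. Call a word $(x_0,\dots,x_r)$ *marked* if

$$
x_0[0]=0,\qquad x_r[0]=1,\qquad x_0[i]\ne x_i[i]\ \text{ and }\ x_r[i]=x_{r-i}[i]\quad(1\le i\le r-1).
$$

For each middle, exactly one choice of the bits of $x_0$ and $x_r$ gives a marked word. The signs are free.

Two occurrences of marked words cannot overlap. Suppose the first letter $x$ of the later word lies $i$ positions before the last letter $y$ of the earlier word, where $0\le i\le r-1$. If $i=0$, the same bit equals both $0$ and $1$. If $i\ge1$, the earlier word requires $x[i]=y[i]$, while the later word requires $x[i]\ne y[i]$.

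**Step 2: The models.** Put $\phi(w)=\sigma(x_0)\sigma(x_r)\mathbf 1\{w\text{ is marked}\}$ and $p^\tau=1+\tau\phi$. The function $\phi$ integrates to zero in its first letter and in its last letter. So $p^\tau$ is a kernel that preserves the uniform law on contexts.

For $0\le i\le2K-1$, give the point $\tau_i=\delta i/(4K)$ the weight $\binom{2K-1}{i}2^{-(2K-2)}$. The even indices define one $K$-point probability law, and the odd indices define another. Their moments agree up to order $2K-2$, because the finite difference of order $2K-1$ annihilates polynomials of lower degree.

For each law, with weight row vector $\pi$, use the kernels $p^{\tau_i}$ together with

$$
\nu(u)=\pi,\qquad Q=(1-q)I+q\,\mathbf 1\pi.
$$

Both models are stationary. Since $Q^{-1}=(I-q\mathbf 1\pi)/(1-q)$, they satisfy A1, A2 and A4 with $B=2$.

**Step 3: The observed laws.** Expanding (2) gives

$$
f_\ell(x)=\sum_{I\subset\{r+1,\dots,\ell\}}\mathbb E\Big[\prod_{t\in I}\tau_{Z_t}\Big]\prod_{t\in I}\phi(w_t).
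$$

The regime is redrawn from $\pi$ with probability $q$ at each step. Given the redraw times, each expectation is a product of moments of total order $|I|$. So the terms with $|I|\le2K-2$ agree in the two models.

By Step 1, all other terms vanish when $\ell<(r+1)(2K-1)$. For general $\ell$, their coefficients lie in $[0,\delta^{2K-1}]$. This proves items 1 and 2.

**Step 4: The signatures.** Fix a middle. Choose $x,x',y,y'$ with the bits that make all four words marked, and with signs $\sigma(x)=\sigma(y)=1$ and $\sigma(x')=\sigma(y')=-1$. The cross-ratio of $p^\tau$ at this point is $((1+\tau)/(1-\tau))^2$, whose derivative in $\tau\ge0$ is at least $4$.

Distinct $\tau_i$ therefore give signatures at $L^2$ distance at least $c\delta$, which proves A3. For item 3, let $F$ be the distance from $S_r$ to the set of signatures of $\theta$ at the observed middle, truncated at $1$. The same test works for kernels, since $\|p^\tau-p^{\tau'}\|_{L^2}=|\tau-\tau'|\,\|\phi\|_{L^2}$. ∎

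### C.5 Proof of Corollary 2

Marginalization does not increase $L^2$ distance. So Theorem 3 gives $d_L\le CL\,\eta^{1/(2K-1)}$ for any two models in $\mathcal M$, where $\eta$ is the $L^2$ distance between their densities of length $T$.

**(a)** Put $h^2=\int(\sqrt{f_T}-\sqrt{f'_T})^2$. Apply Markov's inequality to the square root of the likelihood ratio. A fixed $\theta'$ then has likelihood at least that of $\theta$ with probability at most $e^{-Nh^2/2}$. A union bound gives $h^2\le2\log(|\mathcal M_0|/\alpha)/N$ for the maximizer. The densities are at most $B^T$, so $\eta^2\le4B^Th^2$.

**(b)** The empirical density satisfies $\mathbb E\|\hat f-f_T\|_{L^2}^2\le n^T/N$. Take any model whose distance from $\hat f$ is within $N^{-1/2}$ of the infimum. It has $\eta\le2\|\hat f-f_T\|_{L^2}+N^{-1/2}$. Apply Jensen's inequality and use $T/(4K-2)=(r+1)/2$.

**(c)** In Theorem 4 the densities of length $\ell$ are at least $2^{-\ell}$. Their $\chi^2$-divergence is therefore at most $2^{3\ell}\delta^{4K-2}$. Choose $\delta$ so that this bound equals $1/(2N)$. By Pinsker's inequality, the two sample laws are within $1/2$ in total variation. Le Cam's two-point argument and item 3 give the claim. Taking $q=0$ covers mixtures. ∎

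### C.6 Verification of Example 1

Let $\psi_t=\big(\Pr(x_{1:t}),\ \mathbb E[X_tZ_t\mathbf 1\{X_{1:t}=x_{1:t}\}]\big)$. The next observation equals $y$ with conditional probability $(1+y(aX_{t-1}+cZ_t))/2$. Stationarity gives $\mathbb E[X_tZ_t]=c/(1-ab)$. Hence

$$
\psi_1=\tfrac12\Big(1,\frac{c}{1-ab}\Big),\qquad \psi_t=\tfrac12\,\psi_{t-1}(A_0+x_{t-1}x_tA_1),
$$

where

$$
A_0=\begin{pmatrix}1&c\\0&ab\end{pmatrix},\qquad A_1=\begin{pmatrix}a&0\\bc&b\end{pmatrix}.
$$

Let primes refer to the second parameter triple, and put $G=\begin{pmatrix}1&-5\\0&8\end{pmatrix}$. Then

$$
A_0'G=GA_0=\begin{pmatrix}1&-11/15\\0&4/3\end{pmatrix},\qquad A_1'G=GA_1=\begin{pmatrix}1/3&-5/3\\4/15&8/3\end{pmatrix}.
$$

Also $\psi_1'G=\frac12(1,\frac{16}{25})G=\frac12(1,\frac3{25})=\psi_1$. By induction, $\psi'_tG=\psi_t$ for every $t$. The first column of $G$ is $(1,0)^\top$, so the two models give the same probability to every string. ∎
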